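\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eR}{\bar{\mathbb{R}}}
\newcommand{\sx}{\mathrm{x}}
\newcommand{\sy}{\mathrm{y}}
\newcommand{\sz}{\mathrm{z}}
\newcommand{\su}{\mathrm{u}}
\newcommand{\sd}{\mathrm{d}}
\newcommand{\sw}{\mathrm{w}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Representing All Continuous Solutions of the Canonical PDE of Hamilton-Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

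\begin{document}
\maketitle

\begin{abstract}
The generalized reach-avoid (GRA) value function is known to be the unique viscosity solution of a double-obstacle Hamilton-Jacobi problem, provided the dynamics are continuous and the solution is continuous up to a finite terminal time.
In this work, we remove these provisos.
We assume compact input sets, continuous target and constraint functions, and dynamics that are measurable in time and locally Lipschitz with linear growth in the state.
We show that every continuous solution on an open time interval, bounded or not, is a GRA value function, once the terminal score may depend on how a trajectory ends and not only on where.
On a finite horizon, uniqueness requires the terminal condition only along a sequence of times on each trajectory.
On such a horizon, an extended-real function of the terminal state suffices for all scalar systems, for convex or concave Hamiltonians, and for time-invariant dynamics whose Hamiltonian has one sign.
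In every dimension $n\ge2$ it can fail to suffice, even for dynamics independent of state and time.
Likewise, a terminal condition attained pointwise determines the solution for all scalar systems, but not for all smooth planar ones.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) decides whether a controlled system can complete a task despite a disturbance by computing the value function of a differential game \cite{evans,mitchell,margellos,fisac}.
Hirsch, Sharpless, Lee, and Herbert \cite{gra} recently merged the basic tasks of HJR into the generalized reach-avoid (GRA) task, which is specified by a target function $r$, a constraint function $q$, and a terminal set function $\ell$.
The associated equation, called the canonical PDE, is
\begin{equation}\label{eq:pde}
-\min\big\{q-v,\ \max\{r-v,\ \partial_t v+H(x,t,\nabla_x v)\}\big\}=0
\end{equation}
on $\Omega:=\R^n\times(S,T)$.
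For continuous dynamics and continuous $\ell$, Theorem 3 of \cite{gra} identifies the GRA value function as the only viscosity solution of \eqref{eq:pde} that is continuous up to time $T$ and equals
\begin{equation}\label{eq:hat}
\hat\ell:=\min\big\{q(\cdot,T),\max\{r(\cdot,T),\ell\}\big\}
\end{equation}
there.
Conversely, by Corollary 2 of \cite{gra}, a solution that extends continuously to time $T$ is a GRA value function.
An example in that work shows that not every solution extends in this way.
Subsequent work \cite{decomp} enlarges the class of composite tasks, again with continuous data.
Three questions remain:
\begin{itemize}
\item How much regularity in time does the characterization of the value function really need?
\item Is every solution of \eqref{eq:pde} the value function of a task?
\item If so, is a terminal set function, possibly discontinuous or infinite, enough to specify that task?
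\end{itemize}

We show that measurable dependence on time and a very weak terminal condition are enough, and that the answer to the second question is yes.
The answer to the third depends on the dimension: it is yes for all $n$-dimensional systems exactly when $n=1$.
The obstruction is specific to games.
In the plane, each player may be able to force the other into the same terminal point, and no single score for that point is then consistent with the solution.

We draw on several earlier ideas.
Hamiltonians that are measurable in time were treated by Ishii \cite{ishii} and by Lions and Perthame \cite{lp}.
Gomoyunov \cite{gomoyunov} recently treated minimax solutions of time-measurable path-dependent games with continuous terminal payoffs.
Like these authors, we approximate by continuous dynamics in an integral norm.
Our Lemma \ref{lem:plays} is an optimality principle in the spirit of stable bridges \cite{ks} and of Soravia \cite{soravia}, and the device of using a solution as its own obstacle comes from this literature.

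Irregular boundary data have also been studied at length, mostly by prescribing the data and asking which solutions they generate; see \cite{cls} for singular data and \cite{bardigiga} for the attainment of semi-continuous data.
Uniqueness theories exist for convex Hamiltonians \cite{bj,frankowska} and for time-independent Hamiltonians of one sign \cite{bss,siconolfi}.
Parts (\textit{ii}) and (\textit{iii}) of Theorem \ref{thm:suffice} adapt those ideas to two obstacles and to solutions with no prescribed data.
Without such structure, discontinuous solutions can be non-unique \cite{bss}.
The solutions in our examples, by contrast, are locally Lipschitz throughout $\Omega$.
To our knowledge, the scalar result and the two planar examples have no earlier counterpart, even without obstacles.

\medskip\noindent\textbf{Primary contributions:}
Under Assumptions \ref{as:compact}--\ref{as:f}, and for continuous $r$ and $q$, we prove the following.
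\begin{itemize}
\item Theorem 3 and Corollary 2 of \cite{gra} extend to dynamics that are measurable in time and to continuous solutions with arbitrary behavior as $t\uparrow T$. The uniqueness and representation statements also cover $T=\infty$ (Theorem \ref{thm:main}).
\item For $T<\infty$, terminal set functions represent all solutions for every scalar system and for two further classes of systems in any dimension (Theorem \ref{thm:suffice}). For scalar systems, a pointwise terminal condition gives uniqueness (Corollary \ref{cor:pointwise}).
\item Both scalar statements fail in every dimension $n\ge2$. Some solutions are not even limits of value functions with terminal set functions (Theorem \ref{thm:fail}).
\end{itemize}

\medskip\noindent\textbf{Content of each section:}
Section \ref{sec:setup} fixes the setting and quotes the results we need from \cite{gra}.
Section \ref{sec:task} defines the enlarged task, and Section \ref{sec:results} states the theorems.
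Section \ref{sec:examples} constructs the planar examples.
The longer proofs are in the appendix.

\medskip\noindent\textbf{Notation:}
We write $\eR=[-\infty,\infty]$ and fix an increasing homeomorphism $\sigma:\eR\to[-1,1]$.
A \emph{path} is a continuous map $\sx:\R\to\R^n$, and paths converge if they converge locally uniformly.
For a function $h$ of $(x,t)$, we abbreviate $h(\sx(t),t)$ to $h_\sx(t)$.

\section{Setup and Background}\label{sec:setup}
\subsection{Dynamics}
The system is $\dot\sx(t)=f(\sx(t),\su(t),\sd(t),t)$, with $f:\R^n\times\U\times\D\times\R\to\R^n$.
We keep the standing assumptions of \cite{gra} throughout.

\begin{assumption}\label{as:compact}
$\U$ and $\D$ are non-empty compact subsets of Euclidean spaces.
\end{assumption}
\begin{assumption}\label{as:f}
The map $f$ is continuous in $(x,u,d)$ and measurable in $t$.
It satisfies $\|f\|\le K(1+\|x\|)$ for a constant $K$, and it is locally Lipschitz in $x$, uniformly in $(u,d,t)$.
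\end{assumption}

The Hamiltonian in \eqref{eq:pde} is
\[
H(x,t,p):=\max_{u\in\U}\min_{d\in\D}\ p\cdot f(x,u,d,t).
\]
We fix $-\infty\le S<T\le\infty$ and continuous functions $r:\R^n\times\R\to[-\infty,\infty)$ and $q:\R^n\times\R\to(-\infty,\infty]$, which we also call the obstacles.

\subsection{Signals, strategies, and plays}
Signals are measurable maps $\su:\R\to\U$ and $\sd:\R\to\D$.
A \emph{trajectory} is a path that solves the dynamics for some pair of signals.
For given signals, exactly one trajectory passes through each $(x,t)$.

A \emph{strategy} is a map $\delta$ from control signals to disturbance signals that is non-anticipative: control signals that agree a.e.\ up to some time have images that agree a.e.\ up to that time.
A \emph{play of $\delta$ from $(x,t)$} is the trajectory through $(x,t)$ under $(\su,\delta(\su))$ for some $\su$.
The \emph{value} of a payoff at $(x,t)$ is the infimum over $\delta$ of its supremum over these plays.

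We use the two usual ways of splicing.
First, the controller may follow $\su$ until a time $s$ and then start afresh.
Indeed, if $\langle\su,\sw\rangle$ equals $\su$ up to $s$ and $\sw$ afterwards, then $\sw\mapsto\delta(\langle\su,\sw\rangle)$ is a strategy, and the play up to $s$ does not depend on $\sw$.
Second, the disturbance may switch to a new strategy, chosen according to the current state and time, at a fixed time or on first hitting a closed set.
This is non-anticipative, because control signals that agree up to $s$ produce the same switches up to $s$.
Either operation may be repeated at fixed times $t_k\uparrow T$.

\subsection{The GRA value function}
For a path $\sx$, real times $t\le s$, and $a\in\eR$, let
\begin{align*}
R(\sx,t,s)&:=\min\Big\{r_\sx(s),\ \min_{[t,s]}q_\sx\Big\},\\
\Phi(\sx,t,s,a)&:=\max\Big\{\max_{\tau\in[t,s]}R(\sx,t,\tau),\ \min\big\{a,\min_{[t,s]}q_\sx\big\}\Big\}.
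\end{align*}
The map $\Phi$ is non-decreasing in $a$.
It is also jointly continuous into $\eR$, since $\sigma$ commutes with maxima and minima and $\sigma\circ r$, $\sigma\circ q$ are uniformly continuous on compact sets.

For \emph{any} function $\ell:\R^n\to\eR$, let $V[\ell;s](x,t)$ be the value of the payoff $\Phi(\sx,t,s,\ell(\sx(s)))$.
When $T<\infty$, we write $V[\ell]$ for the restriction of $V[\ell;T]$ to $\Omega$.
For continuous real-valued $\ell$, this is the GRA value function of \cite{gra}.

\subsection{Viscosity solutions}
Since $H$ is only measurable in $t$, we use the notion of solution from \cite{ishii}, with obstacles added.
Let $v:\Omega\to\R$ be continuous and $z_0=(x_0,t_0)\in\Omega$.
Consider a $C^1$ function $\varphi(x,t)$, a locally integrable $b(t)$ with primitive $B$, and a continuous $G(x,t,p)$.
We call $(\varphi,b,G)$ an \emph{upper triple} at $z_0$ if $v+B-\varphi$ has a local maximum at $z_0$ and $H\le G+b$ for a.e.\ $t$ near $t_0$ and all $(x,p)$ near $(x_0,\nabla_x\varphi(z_0))$.
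A \emph{lower triple} has a local minimum and $H\ge G+b$ instead.

\begin{definition}\label{def:sol}
A continuous $v:\Omega\to\R$ is a
\begin{itemize}
\item \textbf{sub-solution} of \eqref{eq:pde} if $v\le q$ and every upper triple at a point $z_0$ where $v>r$ satisfies
\[
\partial_t\varphi(z_0)+G(z_0,\nabla_x\varphi(z_0))\ge0;
\]
\item \textbf{super-solution} if $v\ge\min\{r,q\}$ and every lower triple at a point where $v<q$ satisfies the reverse inequality;
\item \textbf{solution} if it is both.
\end{itemize}
\end{definition}

For continuous $H$, testing only with triples $(\varphi,0,H)$ gives the usual viscosity notions for continuous functions, which we call \emph{ordinary}.
(The usual notions imply the bounds on $v$ by Lemma 5 of \cite{gra}.)
In this case the ordinary notions are equivalent to Definition \ref{def:sol}; see Step 2 in Section \ref{app:finite} of the appendix.

\begin{lemma}[Lemma 3 and Theorems 2--3 of \cite{gra}]\label{lem:known}
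Let $t_1<s$ be real and let $\ell:\R^n\to\R$ be continuous.
\begin{itemize}
\item[(i)] $V[\ell;s]$ is continuous and real-valued on $\R^n\times(-\infty,s]$. If $f$ is continuous, it is an ordinary solution of \eqref{eq:pde} on $\R^n\times(t_1,s)$.
\item[(ii)] Let $\hat H(x,t,p)$ be continuous, $C(1+\|x\|)$-Lipschitz in $p$, and $C_{\mathcal K}(1+\|p\|)$-Lipschitz in $x$ on each compact $\mathcal K$. Let $w_-,w_+$ be continuous on $\R^n\times(t_1,s]$, and suppose they are an ordinary sub-solution and super-solution of \eqref{eq:pde} on $\R^n\times(t_1,s)$ with $\hat H$ in place of $H$. If $w_-\le\min\{q,\max\{r,\ell\}\}\le w_+$ at time $s$, then $w_-\le w_+$.
\end{itemize}
\end{lemma}

\section{The GRA task with a terminal functional}\label{sec:task}
A terminal set function scores the point at which a trajectory ends.
We let the score depend on an arbitrarily late final portion of the trajectory.

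\begin{definition}
A \textbf{terminal functional} is a map $\Lambda$ from paths to $\eR$ such that $\Lambda(\sx)=\Lambda(\sy)$ whenever $\sx=\sy$ on $(s,T)$ for some $s<T$.
\end{definition}

For $(x,t)\in\Omega$, let $V[\Lambda](x,t)$ be the value of the payoff
\begin{multline*}
J[\Lambda](\sx,t):=\max\Big\{\sup_{\tau\in[t,T)}R(\sx,t,\tau),\\
\min\big\{\Lambda(\sx),\inf_{[t,T)}q_\sx\big\}\Big\}.
\end{multline*}
Distributing minima over maxima gives, for $t\le s<T$,
\begin{equation}\label{eq:split}
J[\Lambda](\sx,t)=\Phi\big(\sx,t,s,J[\Lambda](\sx,s)\big).
\end{equation}
If $T<\infty$, then $J[\Lambda](\sx,t)=\Phi(\sx,t,T,\Lambda(\sx))$, so the choice $\Lambda(\sx)=\ell(\sx(T))$ recovers $V[\ell]$.

\begin{definition}\label{def:attain}
A continuous $v:\Omega\to\R$ \textbf{attains} $\Lambda$ if every trajectory $\sx$ satisfies
\begin{align*}
\liminf_{t\uparrow T}v_\sx(t)&\le\limsup_{t\uparrow T}J[\Lambda](\sx,t),\\
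\limsup_{t\uparrow T}v_\sx(t)&\ge\liminf_{t\uparrow T}J[\Lambda](\sx,t).
\end{align*}
\end{definition}

\begin{remark}\label{rem:attain}
If $T<\infty$, then $J[\Lambda](\sx,t)$ converges to $\min\{q_\sx(T),\max\{r_\sx(T),\Lambda(\sx)\}\}$, which is $\hat\ell(\sx(T))$ when $\Lambda(\sx)=\ell(\sx(T))$.
Definition \ref{def:attain} then asks only that $v_\sx$ approach this number along \emph{some} sequence of times, which may depend on the trajectory.
\end{remark}

\section{Properties of the GRA value function}\label{sec:results}
\subsection{Optimality principles}
We first record what happens when the terminal data are continuous.

\begin{lemma}\label{lem:finite}
Let $s\in(S,T]$ be finite.
\begin{itemize}
\item[(i)] If $\ell:\R^n\to\R$ is continuous, then $V[\ell;s]$ is a solution on $\R^n\times(S,s)$.
\item[(ii)] Let $s<T$, and let the obstacles be any continuous real-valued functions on $\Omega$. Each sub-solution $v$ satisfies $v\le V[v(\cdot,s);s]$ on $\R^n\times(S,s]$, and each super-solution satisfies the reverse inequality.
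\end{itemize}
\end{lemma}
\begin{proof}
This is proved in Section \ref{app:finite} of the appendix.
\end{proof}

The next lemma turns these inequalities into plays that last until $T$.
It assumes nothing about $v$ near that time.

\begin{lemma}\label{lem:plays}
Let $(x,t)\in\Omega$ and $c\in\R$.
\begin{itemize}
\item[(i)] Let $v$ be a sub-solution with $v(x,t)>c$. Every strategy has a play $\sx$ from $(x,t)$ such that either $v_\sx>c$ on $[t,T)$, or some $\tau\in[t,T)$ has $v_\sx>c$ on $[t,\tau]$ and $r_\sx(\tau)>c$.
\item[(ii)] Let $v$ be a super-solution with $v(x,t)<c$. There is a strategy such that, for each of its plays $\sx$ from $(x,t)$ and each $\tau\in[t,T)$, either $v_\sx(\tau)<c$ or $\min_{[t,\tau]}q_\sx<c$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $t=t_0<t_1<\cdots$ with $t_k\uparrow T$.

(\textit{i}) By Definition \ref{def:sol}, $v$ remains a sub-solution when $(r,q)$ is replaced by $(\max\{r,c\},v)$.
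Apply Lemma \ref{lem:finite}(\textit{ii}) with these obstacles and $s=t_1$.
Each strategy then has a play whose payoff exceeds $c$.
For this play, either the second alternative holds with $\tau\le t_1$, or $v_\sx>c$ on $[t_0,t_1]$.
In the latter case, start afresh from $(\sx(t_1),t_1)$ with $s=t_2$, and so on.
If the process never stops, the first alternative holds.

(\textit{ii}) Now $v$ is a super-solution for the obstacles $(v,\min\{q,c\})$.
Lemma \ref{lem:finite}(\textit{ii}) gives a strategy whose payoffs are all below $c$, which implies the claim for $\tau\le t_1$.
At each $t_k$ with $v_\sx(t_k)<c$, switch to the corresponding strategy for $[t_k,t_{k+1}]$.
If instead $v_\sx(t_k)\ge c$, then $q_\sx$ has already dropped below $c$, and the claim holds for all later $\tau$.
\end{proof}

\subsection{Characterization and representation of solutions}

\begin{theorem}[All solutions of the canonical PDE]\label{thm:main}
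Let Assumptions \ref{as:compact}--\ref{as:f} hold, let $T\le\infty$, and let $\Lambda$ be a terminal functional.
\begin{itemize}
\item[(i)] If $V[\Lambda]$ is continuous and real-valued, it is a solution of \eqref{eq:pde}. If $T<\infty$ and $\Lambda(\sx)=\ell(\sx(T))$ for a continuous $\ell:\R^n\to\R$, then $V[\Lambda]$ is a solution and attains $\Lambda$.
\item[(ii)] A solution that attains $\Lambda$ equals $V[\Lambda]$.
\item[(iii)] If $v$ is a solution and every trajectory satisfies
\begin{equation}\label{eq:between}
\liminf_{t\uparrow T}v_\sx(t)\le\Lambda(\sx)\le\limsup_{t\uparrow T}v_\sx(t),
\end{equation}
then $v=V[\Lambda]$. In particular, every solution equals $V[\Lambda_v]$, where $\Lambda_v(\sx):=\limsup_{t\uparrow T}v_\sx(t)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $J=J[\Lambda]$ and $V=V[\Lambda]$.

(\textit{i}) Let $S<t\le s<T$ and $g=V(\cdot,s)$.
We check the dynamic programming identity $V(x,t)=V[g;s](x,t)$.
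If $V[g;s](x,t)<c$, take a strategy with $\Phi(\sx,t,s,g(\sx(s)))<c$ on all plays.
Whenever $g(\sx(s))<c$, switch at time $s$ to a strategy that ensures $J(\sx,s)<c$.
When $g(\sx(s))\ge c$, we have $\Phi(\sx,t,s,a)<c$ for every $a$.
In both cases \eqref{eq:split} gives $J(\sx,t)<c$, so $V(x,t)\le c$.

If $V[g;s](x,t)>c$, each strategy has a play with $\Phi(\sx,t,s,g(\sx(s)))>c$.
If $g(\sx(s))>c$, the controller starts afresh at $s$ and secures $J(\sx,s)>c$.
Otherwise $\Phi(\sx,t,s,a)>c$ for every $a$.
Hence $V(x,t)\ge c$, and the identity holds.
Lemma \ref{lem:finite}(\textit{i}), applied for each $s$, now gives the first claim.
The second follows from it by Lemma \ref{lem:known}(\textit{i}) and Remark \ref{rem:attain}.

(\textit{ii}) Let $v$ be the solution and $c<v(x,t)$.
Given a strategy, take the play from Lemma \ref{lem:plays}(\textit{i}).
In the second alternative $J(\sx,t)>c$, because $q\ge v$.
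In the first, $q_\sx>c$ on $[t,T)$, so \eqref{eq:split} gives $J(\sx,t)\ge\min\{c,J(\sx,s)\}$ for all $s\in[t,T)$.
Since $v$ attains $\Lambda$, we have $\limsup_{s\uparrow T}J(\sx,s)\ge c$, and so $J(\sx,t)\ge c$.
Thus $V\ge v$.

Next let $c>v(x,t)$, and let $\sx$ be any play of the strategy from Lemma \ref{lem:plays}(\textit{ii}).
As $\min\{r,q\}\le v$, we have $R(\sx,t,\tau)<c$ for all $\tau\in[t,T)$.
If $q_\sx<c$ somewhere in $[t,T)$, then $J(\sx,t)\le c$.
Otherwise $v_\sx<c$ on $[t,T)$, so $\liminf_{s\uparrow T}J(\sx,s)\le c$.
By \eqref{eq:split}, $J(\sx,t)\le\max\{c,J(\sx,s)\}$ for all $s$, and again $J(\sx,t)\le c$.
Thus $V\le v$.

(\textit{iii}) From \eqref{eq:between} and $\min\{r,q\}\le v\le q$ we get
\[
\inf_{[t,T)}v_\sx\le J(\sx,t)\le\sup_{[t,T)}v_\sx .
\]
So $v$ attains $\Lambda$, and (\textit{ii}) applies.
\end{proof}

The solutions of \eqref{eq:pde} are therefore exactly the continuous real-valued functions of the form $V[\Lambda]$.
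When $f$ is continuous and $v$ extends continuously to a finite $T$, the theorem reduces to Theorem 3 and Corollary 2 of \cite{gra}.
Dynamics that switch in time, even infinitely often, are covered by a single terminal value problem.
With $T=\infty$, part (\textit{iii}) applies in particular to time-invariant solutions, without discounting.

Applying (\textit{iii}) with $s\in(S,T)$ in place of $T$ shows that every solution satisfies
\begin{equation}\label{eq:dpp}
v=V[v(\cdot,s);s]\quad\text{on }\R^n\times(S,s).
\end{equation}

\subsection{Representation by terminal set functions}
From now on, $T<\infty$.
The upper and lower traces of a solution $v$ are
\[
\ell^*(x):=\limsup_{(y,s)\to(x,T)}v(y,s),\quad
\ell_*(x):=\liminf_{(y,s)\to(x,T)}v(y,s),
\]
with $(y,s)\in\Omega$.
Since $\ell_*(\sx(T))\le\Lambda_v(\sx)\le\ell^*(\sx(T))$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:sandwich}
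V[\ell_*]\le v\le V[\ell^*].
\end{equation}
Even where the traces differ, a solution of a scalar problem cannot have two different limits along paths with the same endpoint.
In the language of cluster sets \cite{bagemihl}, it has no ambiguous points.

\begin{lemma}\label{lem:ambiguous}
Let $n=1$, let $v$ be a solution, and let $\sy,\sz$ be paths with $\sy(T)=\sz(T)$.
Then
\[
\liminf_{t\uparrow T}v_\sz(t)\le\limsup_{t\uparrow T}v_\sy(t).
\]
\end{lemma}
\begin{proof}
Suppose that $\limsup v_\sy<a<b<\liminf v_\sz$ for some real $a,b$, and let $\bar x=\sy(T)$.
The bounds $\min\{r,q\}\le v\le q$ give $q(\bar x,T)>b$ and then $r(\bar x,T)<a$.
Speeds are locally bounded, so we can choose $t$ close enough to $T$ that the following hold on $[t,T)$.
First, $v_\sy<a$ and $v_\sz>b$.
Second, $r_\sx<a$ and $q_\sx>b$ for every trajectory $\sx$ with $\sx(t)$ between $\sy(t)$ and $\sz(t)$.

The paths $\sy$ and $\sz$ do not meet on $[t,T)$.
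After reflecting the state if necessary, $\sy<\sz$ there.
By continuity of $v(\cdot,t)$, there are points $\sy(t)<x_1<x_2<\sz(t)$ at which $v(\cdot,t)\in(a,b)$.

Let $\delta$ be the strategy from Lemma \ref{lem:plays}(\textit{ii}) at $(x_2,t)$ with $c=b$.
Apply Lemma \ref{lem:plays}(\textit{i}) at $(x_1,t)$ with $c=a$ to \emph{this} strategy, and let $\su$ generate the resulting play.
Let $\sx_i$ be the trajectory through $(x_i,t)$ under $(\su,\delta(\su))$.
The choice of $t$ excludes the alternatives involving $r$ and $q$.
Hence $v_{\sx_1}>a$ and $v_{\sx_2}<b$ on $[t,T)$.

It follows that $\sx_1$ does not meet $\sy$ and $\sx_2$ does not meet $\sz$ on $[t,T)$.
Also, $\sx_1$ and $\sx_2$ are distinct trajectories with the same signals, so they never meet.
Thus $\sy<\sx_1<\sx_2<\sz$ on $[t,T)$.
This forces $\sx_1(T)=\sx_2(T)$, a contradiction.
\end{proof}

\begin{theorem}[When terminal set functions suffice]\label{thm:suffice}
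Let Assumptions \ref{as:compact}--\ref{as:f} hold, let $T<\infty$, and let $v$ be a solution of \eqref{eq:pde}.
\begin{itemize}
\item[(i)] If $n=1$, then $v=V[\ell^\circ]$, where
\[
\ell^\circ(x):=\sup\Big\{\liminf_{t\uparrow T}v_\sz(t)\ \Big|\ \sz\text{ a path},\ \sz(T)=x\Big\}.
\]
\item[(ii)] If $H(x,t,\cdot)$ is convex for all $(x,t)$, then $v=V[\ell^*]$. If it is concave for all $(x,t)$, then $v=V[\ell_*]$.
\item[(iii)] Let $f$ be independent of $t$. If $H\ge0$, then $v=V[\ell^*]$ and $v(\cdot,t)\to\ell^*$ pointwise as $t\uparrow T$. If $H\le0$, the same holds with $\ell_*$.
\end{itemize}
\end{theorem}
\begin{proof}
In (\textit{i}), the functional $\Lambda(\sx)=\ell^\circ(\sx(T))$ satisfies the first inequality of \eqref{eq:between} by definition and the second by Lemma \ref{lem:ambiguous}.
So Theorem \ref{thm:main}(\textit{iii}) applies.
Parts (\textit{ii}) and (\textit{iii}) are proved in Sections \ref{app:convex} and \ref{app:sign} of the appendix.
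\end{proof}

For instance, the solution $-1/(|x|+1-t)$, given in \cite{gra} as lying beyond the scope of its Corollary 2, is $V[\ell]$ with $\ell(x)=-1/|x|$ and $\ell(0)=-\infty$.

\begin{corollary}[Pointwise terminal condition]\label{cor:pointwise}
Let $T<\infty$.
Suppose that $n=1$, or that $f$ is independent of $t$ and either $H\ge0$ or $H\le0$.
Let $\ell:\R^n\to\eR$ be arbitrary, with $\hat\ell$ as in \eqref{eq:hat}.
If a solution $v$ satisfies $v(x,t)\to\hat\ell(x)$ as $t\uparrow T$ for each fixed $x$, then $v=V[\ell]$.
\end{corollary}
\begin{proof}
For $n=1$, the definition of $\ell^\circ$ and Lemma \ref{lem:ambiguous}, applied with a constant path, give $\ell^\circ=\hat\ell$.
So Theorem \ref{thm:suffice} gives $v=V[\hat\ell]$ in each case.
Finally, $V[\hat\ell]=V[\ell]$ because $\Phi(\sx,t,T,a)=\Phi(\sx,t,T,\Phi(\sx,T,T,a))$.
\end{proof}

\subsection{Sharpness in dimension two and higher}

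\begin{theorem}[When terminal set functions fail]\label{thm:fail}
Let $n\ge2$, $(S,T)=(-1,0)$, $r=-\infty$, and $q=\infty$.
Each of the following holds for some system satisfying Assumptions \ref{as:compact}--\ref{as:f} whose dynamics are $C^\infty$ and independent of $x$.
All the solutions mentioned are bounded and locally Lipschitz on $\Omega$.
\begin{itemize}
\item[(i)] The dynamics are also independent of $t$, and some solution is not $V[\ell]$ for any $\ell:\R^n\to\eR$.
\item[(ii)] We have $H\ge0$, and there are infinitely many solutions, none of which is a pointwise limit of a sequence $V[\ell_j]$ with $\ell_j:\R^n\to\eR$. For $n=2$, they all extend continuously by $0$ to $(\R^2\setminus\{0\})\times\{T\}$.
\item[(iii)] Infinitely many solutions satisfy $v(x,t)\to0$ as $t\uparrow T$ for every $x\in\R^n$.
\end{itemize}
\end{theorem}
\begin{proof}
Section \ref{sec:examples} treats $n=2$.
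For $n>2$, append coordinates with zero velocity and let the solutions be independent of them.
With these coordinates fixed, each $V[\ell]$ restricts to a planar value function, so the conclusions carry over.
\end{proof}

Thus the terminal functionals in Theorem \ref{thm:main} cannot be replaced by functions of the terminal state, however irregular.
Parts (\textit{i}) and (\textit{ii}) also show that neither hypothesis of Theorem \ref{thm:suffice}(\textit{iii}) can be dropped.
By part (\textit{iii}), the terminal condition in Theorem 3 of \cite{gra} cannot be weakened to a pointwise one when $n\ge2$, even for $\ell=0$.

\section{Examples}\label{sec:examples}
Here $n=2$, $(S,T)=(-1,0)$, $r=-\infty$, and $q=\infty$.
The PDE is $\partial_tv+H=0$, and the payoff for $V[\ell]$ is $\ell(\sx(0))$.
The Hamiltonians are continuous, so we verify the ordinary viscosity inequalities.

\subsection{Example 1: a point that needs two scores}
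Let $a_1=(0,1)$, $a_2=(0,-1)$, and $a_3=(-1,0)$.
The controller selects a segment of velocities, and the disturbance selects a point on it:
\begin{gather*}
\U=\{(a_1,a_2),(a_1,a_3),(a_2,a_3),(0,a_3)\},\quad\D=[0,1],\\
f=(1-d)u'+du''\quad\text{for }u=(u',u'').
\end{gather*}
Then
\[
H(p)=\max\big\{-|p_2|,\ \min\{|p_2|,-p_1\}\big\},
\]
which is the median of $p_2$, $-p_2$, and $-p_1$.
In particular, $H(\mu p)=\mu H(p)$ for all real $\mu$, $|H(p)|\le|p_2|$, and $H(1,\pm\kappa)=-\kappa$ for $\kappa\in[0,1]$.

Let $\gamma\in C^1(\R)$ have compact support in $(0,1)$ and take both signs.
Define
\[
v(x,t):=\gamma(\kappa),\qquad\kappa:=\frac{x_1}{|x_2|-t}.
\]

\emph{The function $v$ is a solution.}
Put $\mu=\gamma'(\kappa)/(|x_2|-t)$, which vanishes unless $\kappa\in(0,1)$.
Where $x_2\ne0$, we have $\partial_tv=\mu\kappa$ and $\nabla_xv=\mu\,(1,-\kappa\sgn x_2)$, so the PDE holds classically.
Where $x_2=0$, any test function has $\partial_t\varphi=\mu\kappa$, and
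\[
v(x_1,h,t)=v(x_1,0,t)-\mu\kappa|h|+o(|h|).
\]
At a local maximum of $v-\varphi$, this gives $|\partial_{x_2}\varphi|\le\mu\kappa$, so $\partial_t\varphi+H(\nabla_x\varphi)\ge0$.
At a local minimum it gives $|\partial_{x_2}\varphi|\le-\mu\kappa$, so $\partial_t\varphi+H(\nabla_x\varphi)\le0$.

\emph{No terminal set function represents $v$.}
Suppose $v=V[\ell]$, and start in the triangle
\[
\mathcal T:=\{(x,t)\in\Omega\mid x_2=0,\ 0<x_1<-t\}.
\]
Either player can keep the state on the axis $x_2=0$.
The controller does so with the constant action $(0,a_3)$.
The disturbance does so by answering $(a_1,a_2)$ with $d=1/2$ and every other action with $d=1$.
A trajectory on the axis either stays in $\mathcal T$ before time $0$, and then ends at the origin, or reaches $\{x_1=0\}\cup\{x_1=-t\}$ before time $0$.
At such an exit point, $V[\ell]=v=0$.

Given $\ep>0$, let the disturbance hold the axis and, upon exit, switch to a strategy that ensures a payoff below $\ep$.
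This shows $v\le\max\{\ell(0),\ep\}$ on $\mathcal T$.
Against any strategy, the controller can hold the axis and, upon exit, start afresh to secure a payoff above $-\ep$.
Letting $\ep\to0$, we obtain
\[
\min\{\ell(0),0\}\le v\le\max\{\ell(0),0\}\quad\text{on }\mathcal T .
\]
Since $v$ takes both signs on $\mathcal T$, the number $\ell(0)$ would be both positive and negative.
This proves Theorem \ref{thm:fail}(\textit{i}).

\subsection{Example 2: solutions that emerge from one point}
This example uses the Hamiltonian $H_0(p)=\min\{|p_1|,|p_2|\}$.
Backward in time, it enlarges a diamond to the circumscribed square and then stops.
Alternating $H_0$ with its rotation by $45^\circ$ therefore enlarges all small concentric squares by the same factor.
Infinitely many alternations expand a whole profile out of one point.

Let $O=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $O=O^\top=O^{-1}$ and $\|Oy\|_\infty=\|y\|_1/\sqrt2$.
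Let $t_k=-1/k$ for $k\ge1$.
Fix a smooth non-increasing function on $[0,1]$ that equals $1$ near $0$ and $0$ near $1$, and let $\theta_k$ be its affine rescaling to $[t_k,t_{k+1}]$.
With $\U=[-1,1]^2$ and $\D=[0,1]$, set
\[
f=-2^{-k/2}\,\theta_k'(t)\,O^k\big(du_1,(1-d)u_2\big),\quad t\in[t_k,t_{k+1}],
\]
and $f=0$ for $t\notin[-1,0)$.
Each derivative of $\theta_k$ grows only polynomially in $k$, so $f$ is $C^\infty$.
On $[t_k,t_{k+1}]$,
\[
H(t,p)=2^{-k/2}|\theta_k'(t)|\,H_0(O^kp)\ge0 .
\]

Let $\gamma\in C^1(\R)$ be non-increasing, with $\gamma(0)>0$ and $\gamma=0$ on $[1,\infty)$.
For $t\in[t_k,t_{k+1}]$, put $y=2^{k/2}O^kx$ and define
\[
v^\gamma(x,t):=\gamma\Big(\max\big\{\|y\|_\infty,\ \|y\|_1-\theta_k(t)\big\}\Big).
\]
At $t_{k+1}$, this equals $\gamma(\|y\|_1)=\gamma(2^{(k+1)/2}\|O^{k+1}x\|_\infty)$.
At $t_k$, it equals $\gamma(\|y\|_\infty)$, because $\|y\|_1-1\le\|y\|_\infty$ whenever $\|y\|_\infty\le1$.
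So the pieces match, and $v^\gamma$ is bounded and locally Lipschitz on $\Omega$.
Moreover,
\begin{gather}
v^\gamma(x,t_2)=\gamma(2\|x\|_\infty),\label{eq:profile}\\
v^\gamma(x,t)=0\ \text{ if } t\in[t_k,t_{k+1}],\ \|x\|\ge2^{(1-k)/2}.\label{eq:support}
\end{gather}
Profiles that differ on $[0,1]$ thus give different functions, and all of these vanish near each terminal point other than the origin.

\emph{The function $v^\gamma$ is a solution.}
Near each $t_k$, it is independent of $t$ and $H=0$.
On $(t_k,t_{k+1})$, the PDE reads $\partial_tv+|\theta_k'|H_0(\nabla_yv)=0$.
There, $v^\gamma=\min_\psi\gamma\circ\psi$, where $\psi$ ranges over the four axial functions $\pm y_1,\pm y_2$ and the four diagonal functions $\pm y_1\pm y_2-\theta_k(t)$.
Each $\gamma\circ\psi$ is a classical solution, so the minimum is a super-solution.

Suppose $v^\gamma-\varphi$ has a local maximum at some point.
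Call $\psi$ active if it is maximal there, and let $\alpha=|\gamma'(\psi)|$ for active $\psi$.
Comparing directional derivatives shows that the gradient of $\varphi$ in $(y,t)$ is $-\alpha$ times a convex combination of the gradients of the active $\psi$.
If $\lambda$ is the total weight on diagonal functions, then $\partial_t\varphi=-\alpha\lambda|\theta_k'|$.
The sub-solution inequality is immediate if $\lambda\theta_k'=0$.
Otherwise $\theta_k>0$ and a diagonal function is active, so $\min\{|y_1|,|y_2|\}\ge\theta_k>0$.
In every active $\psi$, the coefficient of $y_i$ is then $0$ or $\sgn y_i$.
Hence $H_0(\nabla_y\varphi)\ge\alpha\lambda$, as required.

\emph{The function $v^\gamma$ is not a limit of functions $V[\ell_j]$.}
Apply Lemma \ref{lem:plays}(\textit{i}) with $c=0$ to the solution given by a profile that is positive on $[0,1)$.
By \eqref{eq:profile} and \eqref{eq:support}, if $\|x\|_\infty<1/2$, then every strategy has a play from $(x,t_2)$ that ends at the origin.
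Since $f$ is independent of $x$, every $\ell$ therefore satisfies
\begin{equation}\label{eq:square}
V[\ell](x,t_2)\ge\ell(z)\quad\text{if }\|x-z\|_\infty<1/2 .
\end{equation}
Suppose $V[\ell_j]\to v^\gamma$ pointwise, and let $c=\gamma(0)/2$.
For large $j$ we have $V[\ell_j](0,t_2)>c$, so $\ell_j(z_j)>c$ at some point $z_j$ reachable from $(0,t_2)$.
These points are bounded, so a subsequence converges to some $z$.
By \eqref{eq:square}, $v^\gamma(\cdot,t_2)\ge c$ on the open square of side $1$ centered at $z$.
By \eqref{eq:profile}, however, $\{v^\gamma(\cdot,t_2)\ge c\}$ is a square of side less than $1$.
This contradiction proves Theorem \ref{thm:fail}(\textit{ii}).

\emph{Adding a drift.}
Let $e=(1,0)$.
For the dynamics $f+e$, the functions $v^\gamma(x-te,t)$ are solutions.
Fix $x$.
For all large $k$ and all $t\in[t_k,t_{k+1}]$, we have $\|x-te\|\ge1/(k+1)\ge2^{(1-k)/2}$.
By \eqref{eq:support}, these solutions vanish at $x$ for all $t$ near $0$.
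This proves Theorem \ref{thm:fail}(\textit{iii}).

\begin{remark}
Every trajectory of $f$ satisfies $\|\sx(t)-\sx(0)\|=o(|t|^m)$ for all $m$.
Allowing the terminal score to depend on the terminal velocity, or on all terminal Taylor coefficients, would therefore not help to represent $v^\gamma$.
\end{remark}

\section{Scope and Limitations}
All of our solutions are continuous on $\Omega$, and the obstacles are continuous.
For a general $\Lambda$, the function $V[\Lambda]$ can be discontinuous, and we make no existence claim in that case.
We also do not claim that the terminal data representing a solution are unique.

The conditions in Theorem \ref{thm:suffice} are sufficient, and they do not classify individual systems with $n\ge2$.
For example, we do not know whether terminal set functions represent all solutions when $H(p)=|p_1|-|p_2|$.

\section{Conclusion}
Under the standing assumptions, the GRA task with a terminal functional accounts for every continuous solution of the canonical PDE.
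On a finite horizon, a function of the terminal state is enough for all scalar systems and all one-player systems.
With two players and two or more states, a solution can carry information about how trajectories approach the terminal time, and this information cannot always be assigned to their endpoints.

\appendix
\subsection{Proof of Lemma \ref{lem:finite}}\label{app:finite}
Fix a real $t_1\in(S,s)$.
It suffices to work on $\R^n\times(t_1,s]$.

(Step 1: continuous approximations of $f$.)
Fix a smooth, locally finite partition of unity $(\chi_j)$ on $\R^n$ with compact supports.
Let $\mathcal F$ be the family of all maps
\[
\tilde f(x,u,d,t)=\sum_j\frac{\chi_j(x)}{h_j}\int_t^{t+h_j}f(x,u,d,\tau)\,d\tau
\]
with $h_j>0$.
These maps are continuous and satisfy Assumption \ref{as:f}, with the same $K$ and with local Lipschitz constants independent of $(h_j)$.

For each $j$, the map $t\mapsto f(\cdot,t)$ is bounded and measurable into the separable space $C(\operatorname{supp}\chi_j\times\U\times\D;\R^n)$.
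Its averages therefore converge to it in $L^1(t_1,s)$ as $h_j\to0$.
Given a continuous weight $\Gamma:\R^n\to[1,\infty)$ and $\eta>0$, choose each $h_j$ so that the $j$-th weighted error is at most $2^{-j}\eta$.
Then
\begin{equation}\label{eq:m}
m(t):=\sup_{x,u,d}\Gamma(x)\|\tilde f-f\|\quad\text{has}\quad\int_{t_1}^sm\le\eta .
\end{equation}

By Gr\"onwall's inequality, the trajectories of $\tilde f$ converge on $[t_1,s]$ to those of $f$ as $\eta\to0$.
The convergence is uniform in the signals and locally uniform in the initial data.
For continuous $r,q,\ell$, the images under $\sigma$ of the payoffs, and hence of the values, converge locally uniformly.
As the limiting value function is continuous and real-valued, the values themselves converge locally uniformly.

(Step 2: proof of (\textit{i}).)
Take $\Gamma=1$ and $\eta=1/k$, and let $H_k$ and $V_k$ be the resulting Hamiltonians and value functions.
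By Lemma \ref{lem:known}(\textit{i}), $V_k$ is an ordinary solution for $H_k$.
The bounds $\min\{r,q\}\le V_k\le q$ pass to $V=V[\ell;s]$.

Let $(\varphi,b,G)$ be an upper triple for $V$ at a point $z_0=(x_0,t_0)$ where $V>r$.
Adding $\|z-z_0\|^2$ to $\varphi$ makes the maximum strict.
Choose a compact neighborhood $N$ of $(x_0,\nabla_x\varphi(z_0))$ and a compact interval $I$ around $t_0$ on which $H\le G+b$ for a.e.\ $t$.
On $I$, set
\[
\beta_k(t)=\max_N\,(H_k-G),\qquad\beta(t)=\max_N\,(H-G).
\]
Then $\beta_k$ is continuous, $\beta_k\to\beta$ in $L^1(I)$, and $\beta\le b$ a.e.
Choose continuous $e_k\ge0$ with $e_k\to b-\beta$ in $L^1(I)$.
The functions $b_k=\beta_k+e_k$ have $C^1$ primitives $B_k$ that converge uniformly to $B$.

For large $k$, the function $V_k+B_k-\varphi$ has a local maximum at a point $z_k$, with $z_k\to z_0$ and $V_k(z_k)>r(z_k)$.
At $z_k$,
\[
0\le\partial_t\varphi-b_k+H_k(z_k,\nabla_x\varphi)\le\partial_t\varphi+G(z_k,\nabla_x\varphi).
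\]
Letting $k\to\infty$ shows that $V$ is a sub-solution.
Lower triples are handled in the same way, with minima over $N$ and $e_k\le0$.

When $H$ is continuous, the same argument with constant sequences shows that ordinary sub- and super-solutions satisfy Definition \ref{def:sol}.
The converse is immediate.

(Step 3: proof of (\textit{ii}).)
Let $v$ be a sub-solution, $\ell=v(\cdot,s)$, and $\ep>0$.
Extend $r$ and $q$ from $\R^n\times[t_1,s]$ constantly in time.
Choose smooth $r',q',\ell'$ that lie above $r,q,\ell$ and within $\ep$ of them.
For $\tilde f\in\mathcal F$, let $\tilde H$ be its Hamiltonian and $\tilde V$ its value function for these data.
By Gr\"onwall's inequality, $\tilde V(\cdot,t)$ is locally Lipschitz, uniformly in $\tilde f\in\mathcal F$ and $t\in[t_1,s]$.
So there is a smooth $\Gamma\ge1$, independent of $\tilde f$ and $t$, such that $\tilde V(\cdot,t)$ is $\Gamma(x)$-Lipschitz near each $x$.

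Now choose $\tilde f$ as in \eqref{eq:m} for this $\Gamma$, and put
\begin{align*}
P(x,p)&=2K(1+\|x\|)\max\{\|p\|-\Gamma(x),0\},\\
w(x,t)&=v(x,t)-\int_t^sm .
\end{align*}
Splitting $\|p\|$ at $\Gamma(x)$ gives $|H-\tilde H|\le P+m$.
The Hamiltonian $\hat H=\tilde H+P$ meets the hypotheses of Lemma \ref{lem:known}(\textit{ii}).

If $w-\varphi$ has a local maximum at a point where $w>r'$, then $v>r$ there and $(\varphi,m,\hat H)$ is an upper triple for $v$.
Also $w\le q'$.
Thus $w$ is an ordinary sub-solution for $(\hat H,r',q')$, and $w\le\min\{q',\ell'\}$ at time $s$.
Test functions for $\tilde V$ satisfy $\|\nabla_x\varphi\|\le\Gamma(x)$ at the point of contact, so $P$ vanishes there.
Hence $\tilde V$ is an ordinary super-solution for $(\hat H,r',q')$.
Lemma \ref{lem:known}(\textit{ii}) gives $w\le\tilde V$.
Letting $\eta\to0$ yields $v\le V[\ell;s]+\ep$, and $\ep$ is arbitrary.

For a super-solution, take $r',q',\ell'$ below the data, $\hat H=\tilde H-P$, and $w=v+\int_t^sm$, and use the lower triples $(\varphi,-m,\hat H)$.
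At time $s$ we have $w\ge\max\{\min\{r',q'\},\ell'\}$, so the same comparison gives $\tilde V\le w$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:suffice}(ii)}\label{app:convex}
(Step 1: a one-player system with the same Hamiltonian.)
Let $H$ be convex in $p$.
Then $H(x,t,\cdot)$ is the support function of a non-empty compact convex set $\Xi(x,t)$ contained in the closed ball of radius $K(1+\|x\|)$ about the origin.
In the Hausdorff metric, $\Xi$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$.

By \cite[Section 9.4]{af}, there is a map $\pi(y,C)$, Lipschitz jointly in $y\in\R^n$ and in the non-empty compact convex set $C\subset\R^n$, such that $\pi(y,C)\in C$ and $\pi(y,C)=y$ for $y\in C$.
(It is the Steiner point of the intersection of $C$ with the closed ball of radius $2\dist(y,C)$ about $y$.)
Consider the system with control $\|w\|\le1$, no disturbance, and dynamics
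\[
\bar f(x,w,t)=\pi\big(K(1+\|x\|)w,\ \Xi(x,t)\big).
\]
It satisfies Assumptions \ref{as:compact}--\ref{as:f} and has Hamiltonian $H$.
Its value functions, denoted $\bar V$, are suprema over trajectories.
For continuous $g:\R^n\to\R$, the function $\bar V[g]$ is a solution that extends continuously to $\hat g$.
Theorem \ref{thm:main}(\textit{ii}) thus gives $\bar V[g]=V[g]$.

(Step 2: the upper trace.)
By \eqref{eq:sandwich}, it suffices to show that $V[\ell^*](x,t)>c$ implies $v(x,t)\ge c$ for real $c$.
The set $E=\{\ell^*\ge c\}$ is closed.
Let
\[
g_j=c-j\min\{1,\dist(\cdot,E)\},
\]
with $\dist(\cdot,\emptyset)=\infty$.
A path whose payoff for $\ell^*$ exceeds $c$ has payoff at least $c$ for $g_j$.
Hence $\bar V[g_j](x,t)=V[g_j](x,t)\ge c$.
Choose trajectories $\sx_j$ of $\bar f$ through $(x,t)$, with control signals $\sw_j$, such that
\[
\Phi\big(\sx_j,t,T,g_j(\sx_j(T))\big)>c-1/j .
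\]
By the Arzel\`a--Ascoli theorem, a subsequence converges to a path $\sx$.
If $\sx(T)\in E$, then $g_j\le c\le\ell^*(\sx(T))$.
Otherwise $g_j(\sx_j(T))\to-\infty$.
In both cases, continuity and monotonicity of $\Phi$ give $\Phi(\sx,t,T,\ell^*(\sx(T)))\ge c$.

Choose $(z_j,s_j)\to(\sx(T),T)$ with $t<s_j<T$ and $v(z_j,s_j)\to\ell^*(\sx(T))$.
Let $\sy_j$ be the trajectory of $\bar f$ through $(z_j,s_j)$ under $\sw_j$.
Since $\|z_j-\sx_j(s_j)\|\to0$, Gr\"onwall's inequality gives $\sy_j\to\sx$.
By \eqref{eq:dpp} for $\bar f$,
\[
v(\sy_j(t),t)\ge\Phi\big(\sy_j,t,s_j,v(z_j,s_j)\big).
\]
Passing to the limit gives $v(x,t)\ge c$.

(Step 3: the concave case.)
Now $H(x,t,p)=\min_{\xi\in\Xi(x,t)}p\cdot\xi$ for sets $\Xi$ with the same properties.
Give $w$ to the disturbance, so that $\bar V$ is an infimum over trajectories.
If $V[\ell_*](x,t)<c$, take $E=\{\ell_*\le c\}$ and $g_j=c+j\min\{1,\dist(\cdot,E)\}$.
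Step 2 with the inequalities reversed gives $v(x,t)\le c$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:suffice}(iii)}\label{app:sign}
Let $H\ge0$.
Then $v$ is also a super-solution for the dynamics $f=0$.
Lemma \ref{lem:plays}(\textit{ii}) for those dynamics gives
\[
v(y,s)\ge\min\Big\{v(y,\tau),\ \min_{[s,T]}q(y,\cdot)\Big\},\quad s\le\tau<T .
\]
Let $(y,\tau)\to(z,T)$ along a sequence that realizes $\ell^*(z)$.
By continuity of $v(\cdot,s)$,
\begin{equation}\label{eq:monotone}
v(z,s)\ge\min\Big\{\ell^*(z),\ \min_{[s,T]}q(z,\cdot)\Big\}.
\end{equation}
Since $\ell^*\le q(\cdot,T)$, it follows that $v(z,s)\to\ell^*(z)$ as $s\uparrow T$.

Fix $(x,t)\in\Omega$, and let $\mathcal K$ be a compact set containing all trajectories from $(x,t)$ during $[t,T]$.
For small $h>0$, \eqref{eq:dpp} and time-invariance show that $v(x,t-h)$ is the GRA value at $(x,t)$ with terminal time $T$ and data
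\[
r(\cdot,\cdot-h),\qquad q(\cdot,\cdot-h),\qquad v(\cdot,T-h).
\]
Compose these with $\sigma$.
By uniform continuity and \eqref{eq:monotone}, on $\mathcal K\times[t,T]$ they are at least $\sigma\circ r-\omega(h)$, $\sigma\circ q-\omega(h)$, and $\sigma\circ\ell^*-\omega(h)$, where $\omega(h)\to0$ as $h\to0$.
Therefore
\[
\sigma\big(v(x,t-h)\big)\ge\sigma\big(V[\ell^*](x,t)\big)-\omega(h).
\]
Letting $h\to0$ and using \eqref{eq:sandwich} gives $v=V[\ell^*]$.

If $H\le0$, then $v$ is a sub-solution for $f=0$, and Lemma \ref{lem:plays}(\textit{i}) leads instead to
\[
v(z,s)\le\max\Big\{\ell_*(z),\ \max_{[s,T]}\min\{r,q\}(z,\cdot)\Big\}.
\]
Since $\ell_*\ge\min\{r,q\}(\cdot,T)$, the rest of the argument applies with the inequalities reversed. \hfill\qedsymbol

\end{document}
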